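# On the divergence of warped proximal iterations with smooth non-gradient kernels in infinite-dimensional convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papadimitriou and Vu prove weak convergence of warped proximal iterations under an inequality that couples the kernel with the operator. We determine when this coupling can be dropped, for strongly monotone, Lipschitz kernels of class $C^2$ on an infinite-dimensional Hilbert space. If the kernel is not a gradient, then for every nonsummable sequence of step sizes the unrelaxed iteration fails to converge weakly on some Lipschitz convex function that has a minimizer. If the kernel is moreover linear, the iterates can tend to infinity; an arbitrarily small skew perturbation of the identity of rank two is enough. Among the weakly continuous kernels in this class, the gradients are exactly those that guarantee convergence.

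## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. The warped proximal iteration with kernel $W\colon\mathcal H\to\mathcal H$ looks for a zero of $A\colon\mathcal H\to2^{\mathcal H}$ by the rule

$$y_n\in(W+\gamma_nA)^{-1}(Wx_n),\qquad Wx_{n+1}=Wx_n+\lambda_n(Wy_n-Wx_n).\tag{1.1}$$

Papadimitriou and Vu [19] establish its weak convergence when $A^{-1}$ is $(\rho V,W)$-hypomonotone. This is a joint condition on $A$ and $W$. They list as open the case where $W$ is nonlinear and $A^{-1}$ is only hypomonotone [19, Section 3, item (iv)]. The question is which kernels can be used without checking them against the operator.

For general monotone operators, some bad kernels are easy to find. If $W=\mathrm{Id}+S$ with $S^*=-S\neq0$, then $A=-S/\gamma$ is monotone, and an unrelaxed step of size $\gamma$ is the expansion $x\mapsto(\mathrm{Id}+S)x$. This example says nothing about minimization. For a convex function $f$, the iteration

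$$x_{n+1}=(W+\gamma_n\partial f)^{-1}(Wx_n)\tag{1.2}$$

is a descent method for every $\alpha$-strongly monotone kernel:

$$f(x_n)-f(x_{n+1})\ge\alpha\|x_{n+1}-x_n\|^2/\gamma_n.\tag{1.3}$$

One might therefore expect convex minimization to tolerate at least a small lack of symmetry in $W$.

We show that in infinite dimension it tolerates none. Every strongly monotone, Lipschitz, $C^2$ kernel that is not a gradient makes (1.2) fail to converge weakly on some Lipschitz convex function with a minimizer, whatever nonsummable step sizes are prescribed. Together with a Bregman-type argument for gradients, this answers the question of [19] for the weakly continuous kernels in this class.

The mechanism is visible when $W=\mathrm{Id}+S$ and $0$ minimizes $f$. Each step then satisfies

$$\|x_{n+1}\|^2\le\|x_n\|^2-\|x_{n+1}-x_n\|^2+2\langle Sx_n\mid x_{n+1}\rangle .$$

If $S$ has rank two, the last term is proportional to a signed area in one plane. Our orbit turns in this plane along shrinking loops of infinite total area. It also keeps entering new orthogonal directions, which makes the loops compatible with convexity.

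## 2. Background, Notation and Preliminary Results

Throughout, $\mathcal H$ is infinite-dimensional. A *kernel* is a map $W\colon\mathcal H\to\mathcal H$ that is $\alpha$-strongly monotone and $\beta$-Lipschitz for some $\alpha,\beta>0$. A kernel is bijective, and (1.2) defines a unique sequence for every continuous convex $f$ and every $x_0$. Standard definitions and the facts used from [3] are collected in Appendix A.

Given a sequence $(p_k)$ with $p_{k+1}\ne p_k$, put

$$v_k=Wp_{k+1}-Wp_k,\qquad\Gamma_k=\{W^{-1}(Wp_k+tv_k)\mid0\le t\le1\}.$$

We call $(p_k)$ a *$W$-chain* if for every $k$ there is $c_k>0$ such that

$$\langle v_k\mid x-p_{k+1}\rangle\ge c_k\|x-p_{k+1}\|\quad\text{for }x\in\Gamma_{k+1},\tag{2.1}$$

$$\langle v_k\mid x-p_{k+1}\rangle\ge c_k\quad\text{for }x\in\{0\}\cup\bigcup_{j\ge k+2}\Gamma_j.\tag{2.2}$$

The first lemma turns a chain into an orbit with prescribed step sizes.

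**Lemma 1** *Let $W$ be a kernel, let $(p_k)_{k\in\mathbb N}$ be a $W$-chain, and let $\gamma_n>0$ with $\sum_n\gamma_n=+\infty$. There exist a $1$-Lipschitz convex function $f$ with $\min f=f(0)$ and integers $0=n_0<n_1<\cdots$ such that the sequence (1.2) started at $p_0$ satisfies $x_{n_k}=p_k$ and $x_n\in\Gamma_k$ for $n_k\le n\le n_{k+1}$.*

Proof. See Appendix B.1. □

Our chains are obtained by rescaling the points of a helix. Let $S\ne0$ be a bounded linear operator with $S^*=-S$, and let $M=\mathrm{Id}+S$. Fix orthonormal vectors $u,u'$ with $\sigma=\langle Su\mid u'\rangle>0$. A sequence $(e_i)_{i\in\mathbb N}$ of unit vectors is *adapted* if each $e_i$ is orthogonal to $y$ and $Sy$ for all $y\in\{u,u',e_0,\dots,e_{i-1}\}$. Only finitely many linear conditions are imposed on each $e_i$, so such sequences exist and further finite sets of conditions can be added at each step. Define

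$$\eta_k=\cos(k\theta)u+\sin(k\theta)u',\qquad X_k=\eta_k+\tau\sum_{i=0}^{k-1}\min\{k-i,N\}\,e_i,\qquad\Delta_k=X_{k+1}-X_k.$$

Let $Y_{k,j}$ be the orthogonal projection of $X_j-X_{k+1}$ onto $\operatorname{span}\{u,u',e_0,\dots,e_k\}$.

**Lemma 2** *There are an integer $N\ge2$ and positive numbers $\theta,\tau,\kappa,C$, depending only on $\sigma$, such that $\Lambda:=\tau^2N^2>\kappa$ and the following hold for every adapted sequence, every $k\ge N$ and every $j\ge k+2$.*

(i) $\|X_{k+1}\|^2=\|X_k\|^2+\Lambda$, $\ \|X_k\|^2\le1+\Lambda k$, *and* $\|\Delta_k\|\le C$.

(ii) $\sigma\sin\theta-\frac12\|\Delta_k\|^2=\kappa$ *and* $\langle M\Delta_k\mid X_{k+1}\rangle=\Lambda/2-\kappa$.

(iii) $\langle M\Delta_k\mid X_j-X_{k+1}\rangle=\langle M\Delta_k\mid Y_{k,j}\rangle\ge8\kappa$.

(iv) $\|Y_{k,j}\|\le C$ *and* $|\langle MX_{k+1}\mid Y_{k,j}\rangle|\le C$.

Proof. See Appendix B.2. □

**Remark 3** *The idea of prescribing a path and then fitting a convex function to it appears in [9] for gradient flows; see also the interpolation of nested convex sets in [4]. Helices in Hilbert space go back to [18].*

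## 3. Main Results

We first situate the results among earlier work.

(i) For $W=\mathrm{Id}$, the sequence (1.2) converges weakly whenever $f$ has a minimizer and $\sum_n\gamma_n=+\infty$ [5]. Strong convergence can fail [14], as it can for gradient flows [2] and alternating projections [15]. We borrow from these examples the use of ever new orthogonal directions. Their orbits are bounded and weakly convergent.

(ii) When $W$ is a gradient, (1.1) is a relaxed Bregman proximal method [10]. Hypomonotone $A^{-1}$ is treated in [16, 8] for $W=\mathrm{Id}$. Nonmonotone inclusions with linear self-adjoint kernels are treated in [11, 1].

(iii) General kernels are allowed in [7, 12], where the warped resolvent is followed by a projection onto a half-space. The iteration (1.1) has no such correction.

(iv) Without a correction, convergence is obtained in [19, 17] from a monotonicity-type inequality between $A$ and $W$.

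The positive statement below combines the usual arguments from item (ii). We include it to complete the characterization.

**Proposition 4** *Let $W$ be a weakly continuous kernel that is a gradient. Let $A^{-1}$ be maximally $\rho$-hypomonotone, with $\rho\ge0$ and $\operatorname{zer}(A)\ne\varnothing$. Suppose that $\inf_n\gamma_n>2\rho\beta$ and that $\lambda_n\in[\epsilon,1]$ for some $\epsilon>0$. Then (1.1) is well defined and $(x_n)$ converges weakly to a zero of $A$.*

Proof. See Appendix C.1. □

Our main result is the converse.

**Theorem 5** *Let $W$ be a kernel on an infinite-dimensional real Hilbert space, and let $\gamma_n>0$ with $\sum_n\gamma_n=+\infty$.*

(i) *If $W$ is linear and $W\ne W^*$, there exist a Lipschitz convex function $f$, minimized at $0$, and a point $x_0$ such that the sequence (1.2) satisfies $\|x_n\|\to+\infty$.*

(ii) *If $W$ is of class $C^2$ and is not a gradient, there exist a Lipschitz convex function $f$ with a minimizer and a point $x_0$ such that the sequence (1.2) is bounded and does not converge weakly.*

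Proof. See Appendices C.2 and C.3. □

**Corollary 6** *Let $W$ be a weakly continuous kernel of class $C^2$ on an infinite-dimensional real Hilbert space. Fix $\rho\ge0$, step sizes with $\inf_n\gamma_n>2\rho\beta$, and $\lambda_n\equiv1$. The following are equivalent.*

(a) *$W$ is a gradient.*

(b) *The iteration (1.1) converges weakly from every starting point, for every $A$ that has a zero and a maximally $\rho$-hypomonotone inverse.*

(c) *The iteration (1.2) converges weakly from every starting point, for every Lipschitz convex $f$ with a minimizer.*

Proof. Proposition 4 gives (a)⇒(b). Since $(\partial f)^{-1}+\rho\,\mathrm{Id}$ is maximally monotone, (b)⇒(c). Theorem 5(ii) gives (c)⇒(a). □

**Remark 7** *The bound $2\rho\beta$ is sharp: for $\rho>0$, $W=\beta\,\mathrm{Id}$ and $A=-\mathrm{Id}/\rho$, the unrelaxed step of size $2\rho\beta$ is $x\mapsto-x$. The functions in Theorem 5 are suprema of affine functions and depend on the step sizes. We do not claim counterexamples with smooth $f$, with $\lambda_n<1$, or with nonlinear kernels less regular than $C^2$.*

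## 4. Applications

### 4.1. Unitary kernels

Unitary kernels are proposed in [19, Theorem 7] for quadratic objectives. They cannot be carried over to convex objectives, however close they are to the identity.

**Corollary 8** *Let $\gamma_n>0$ with $\sum_n\gamma_n=+\infty$.*

(i) *The conclusion of Theorem 5(i) holds for every strongly monotone unitary operator $W\ne\mathrm{Id}$ on $\mathcal H$.*

(ii) *Fix $\vartheta\in\,]0,\pi/2[$. Let $W_m$ rotate the first two coordinates of $\mathbb R^m$ by $\vartheta$ and fix the others. There are $c,\nu>0$, depending only on $\vartheta$, such that for all large $m$ there exist a Lipschitz convex function on $\mathbb R^m$, minimized at $0$, and $x_0\ne0$ for which (1.2) with kernel $W_m$ satisfies $\sup_n\|x_n\|\ge c\,m^{\nu}\|x_0\|$.*

Proof. See Appendix D.1. □

**Remark 9** *Let $f$ be a convex quadratic with a minimizer whose Hessian has closed range. Then (1.2) with a constant step converges strongly for every kernel. Indeed, $\|\nabla f\|^2\ge c(f-\min f)$ for some $c>0$, and $\gamma\|\nabla f(x_{n+1})\|\le\beta\|x_{n+1}-x_n\|$. By (1.3), the gaps and hence the steps decay geometrically.*

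*Arbitrary unitary operators do not have this property, so [19, Theorem 7] needs an additional hypothesis. For $f(s,t)=s^2/2$ and $W(s,t)=(t,s)$, one step maps $(s,t)$ to $(s,t-\gamma s)$.*

### 4.2. Subgradient flows

By a theorem of Bruck [6], the solutions of $\dot x\in-\partial f(x)$ converge weakly when the convex function $f$ has a minimizer. No nonzero skew perturbation preserves this property.

**Corollary 10** *Let $S\ne0$ be a bounded linear operator on $\mathcal H$ with $S^*=-S$. There exist a Lipschitz convex function $f$, minimized at $0$, and a locally Lipschitz curve $x\colon[0,+\infty[\,\to\mathcal H$ such that $(\mathrm{Id}+S)\dot x(t)\in-\partial f(x(t))$ almost everywhere and $\|x(t)\|\to+\infty$.*

Proof. See Appendix D.2. □

## Appendix A. Definitions

**Definition 11** *A map $W\colon\mathcal H\to\mathcal H$ is $\alpha$-strongly monotone if $\langle Wx-Wy\mid x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y$. It is weakly continuous if $x_n\rightharpoonup x$ implies $Wx_n\rightharpoonup Wx$. It is a gradient if $W=\nabla h$ for some $h\colon\mathcal H\to\mathbb R$. All derivatives are Fréchet derivatives.*

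**Definition 12** *The operator $A^{-1}$ is maximally $\rho$-hypomonotone if $A^{-1}+\rho\,\mathrm{Id}$ is maximally monotone. It is $(\rho V,W)$-hypomonotone in the sense of [19] if $\langle\xi-\xi'\mid Wx-Wx'\rangle+\rho\|V\xi-V\xi'\|^2\ge0$ whenever $\xi\in Ax$ and $\xi'\in Ax'$.*

We use the following facts from [3].

- The sum of a maximally monotone operator and a continuous, everywhere defined, strongly monotone map takes every value at exactly one point.
- The graph of a maximally monotone operator is sequentially closed in $\mathcal H^{strong}\times\mathcal H^{weak}$.
- If a kernel is a gradient, $W=\nabla h$, then the conjugate $h^*$ is $(1/\beta)$-strongly convex and $\nabla h^*=W^{-1}$.

We also use the Poincaré lemma: a $C^1$ map on $\mathcal H$ whose derivative is everywhere self-adjoint is a gradient.

## Appendix B. Proof of Section 2

### B.1. Proof of Lemma 1

Proof. Put $q_k=\langle v_k\mid p_{k+1}-p_k\rangle>0$ and $R_k=\max\{\|x-p_k\|\mid x\in\Gamma_0\cup\dots\cup\Gamma_k\}$. Choose $n_1<n_2<\cdots$ successively, and set

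$$\mu_k=\Big(\sum_{n_k\le n<n_{k+1}}\gamma_n\Big)^{-1}.$$

Since $\sum_n\gamma_n=+\infty$, each $\mu_k$ can be made as small as we wish. We require $\mu_k\|v_k\|\le1$ and, for $k\ge1$,

$$\mu_kq_k\le\tfrac12\mu_{k-1}\min\{q_{k-1},c_{k-1}\},\qquad\mu_k\|v_k\|\le\mu_{k-1}\min\Big\{c_{k-1},\ \frac\alpha\beta\|v_{k-1}\|,\ \frac{q_{k-1}}{R_k}\Big\}.\tag{B.1}$$

Then $F_k=\sum_{j\ge k}\mu_jq_j$ is finite and $F_{k+1}\le2\mu_{k+1}q_{k+1}\le\mu_kc_k$. Define

$$\ell_k(x)=F_k-\mu_k\langle v_k\mid x-p_k\rangle=F_{k+1}-\mu_k\langle v_k\mid x-p_{k+1}\rangle,\qquad f=\max\{0,\sup_k\ell_k\}.$$

By (2.2), $\ell_k(0)\le0$ for all $k$. Hence $f$ is finite, convex and $1$-Lipschitz, and $\min f=f(0)=0$.

Let $x\in\Gamma_k$, so that $Wp_{k+1}-Wx=tv_k$ with $t\in[0,1]$. Strong monotonicity gives $t\langle v_k\mid p_{k+1}-x\rangle\ge\alpha\|p_{k+1}-x\|^2$, and the Lipschitz bound gives $t\|v_k\|\le\beta\|p_{k+1}-x\|$. Therefore

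$$\ell_k(x)\ge F_{k+1}+\mu_k\frac\alpha\beta\|v_k\|\,\|x-p_{k+1}\|>0,\tag{B.2}$$

which is also true when $t=0$. We compare $\ell_k(x)$ with each $\ell_j(x)$, using (B.1).

- If $j\le k-2$, then (2.2) gives $\ell_j(x)\le F_{j+1}-\mu_jc_j\le0$.
- If $j=k-1$, then (2.1) gives $\ell_j(x)\le F_k-\mu_{k-1}c_{k-1}\|x-p_k\|\le\ell_k(x)$.
- If $j=k+1$, then $\ell_j(x)\le F_{k+1}+\mu_{k+1}\|v_{k+1}\|\|x-p_{k+1}\|\le\ell_k(x)$ by (B.2).
- If $j\ge k+2$, then $\ell_j(x)\le F_j+\mu_j\|v_j\|R_j\le F_{j-1}\le F_{k+1}\le\ell_k(x)$.

Thus $f(x)=\ell_k(x)$, and so

$$-\mu_kv_k\in\partial f(x)\qquad\text{for all }x\in\Gamma_k.\tag{B.3}$$

For $n_k\le n\le n_{k+1}$, define $x_n\in\Gamma_k$ by $Wx_n=Wp_k+\mu_k\big(\sum_{n_k\le i<n}\gamma_i\big)v_k$. The definitions agree at the ends of the blocks, and $x_{n_k}=p_k$. For $n_k\le n<n_{k+1}$, (B.3) gives $Wx_n-Wx_{n+1}=-\gamma_n\mu_kv_k\in\gamma_n\partial f(x_{n+1})$, which is (1.2). □

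### B.2. Proof of Lemma 2

Proof. Set $\theta=2/(N-1)$ and $\kappa=\theta^2$. For $N$ large enough we can define $\tau>0$ by

$$\tfrac12\tau^2N=\sigma\sin\theta-(1-\cos\theta)-\theta^2\ \ge\ (9+\sigma)\theta^2.\tag{B.4}$$

In particular $\Lambda>\kappa$. The vectors $u,u',e_0,e_1,\dots$ are orthonormal. On their span, the form $\langle S\,\cdot\mid\cdot\rangle$ depends only on the components along $u$ and $u'$, and $\langle S\eta_k\mid\eta_j\rangle=\sigma\sin((j-k)\theta)$.

(i) For $k\ge N$ we have

$$\|X_k\|^2=1+\tau^2\sum_{l=1}^k\min\{l,N\}^2,\qquad\Delta_k=\eta_{k+1}-\eta_k+\tau\sum_{i=k-N+1}^ke_i.$$

Hence $\|\Delta_k\|^2=2(1-\cos\theta)+\tau^2N$, and (i) follows.

(ii) The first identity is (B.4). For the second, add the two equalities

$$\langle\Delta_k\mid X_{k+1}\rangle=\tfrac12\Lambda+\tfrac12\|\Delta_k\|^2,\qquad\langle S\Delta_k\mid X_{k+1}\rangle=-\sigma\sin\theta.$$

(iii) The equality holds because $e_i\perp M\Delta_k$ for $i>k$. Put $l=\min\{j-k-1,N-1\}\ge1$. Since $X_j-X_{k+1}=\Delta_{k+1}+\dots+\Delta_{j-1}$, the vectors $e_i$ contribute

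$$\tau^2\sum_{i=1}^l(N-i)\ge\tfrac12\tau^2Nl\ge(9+\sigma)\theta^2l.$$

The contribution of the plane has absolute value at most

$$(1+\sigma)\|\eta_{k+1}-\eta_k\|\,\|\eta_j-\eta_{k+1}\|\le(1+\sigma)\,\theta\min\{(j-k-1)\theta,2\}=(1+\sigma)\theta^2l.$$

The total is at least $8\kappa$.

(iv) We have $Y_{k,j}=\eta_j-\eta_{k+1}+\sum_{i=k-N+2}^kt_ie_i$ with $0\le t_i\le\tau N$. The coefficients of $X_{k+1}$ along the $e_i$ also lie in $[0,\tau N]$. Thus $\|Y_{k,j}\|^2\le4+N\Lambda$ and $|\langle MX_{k+1}\mid Y_{k,j}\rangle|\le2(1+\sigma)+N\Lambda$. □

## Appendix C. Proof of Section 3

### C.1. Proof of Proposition 4

Proof. Write $W=\nabla h$. We have $y\in(W+\gamma A)^{-1}w$ if and only if $y=W^{-1}(w-\gamma\xi)$ for some $\xi$ satisfying

$$0\in(A^{-1}+\rho\,\mathrm{Id})\xi+\big(-W^{-1}(w-\gamma\xi)-\rho\xi\big).$$

The last term is continuous and $(\gamma/\beta-\rho)$-strongly monotone in $\xi$. So there is exactly one solution when $\gamma>\rho\beta$, and (1.1) is well defined.

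Let $\xi_n=(Wx_n-Wy_n)/\gamma_n\in Ay_n$. For $z\in\operatorname{zer}(A)$, the function $\Psi_z=h^*-\langle\cdot\mid z\rangle$ is $(1/\beta)$-strongly convex, hence coercive and bounded below. Its gradient at $Wy_n$ is $y_n-z$. By hypomonotonicity,

$$\Psi_z(Wx_n)-\Psi_z(Wy_n)\ge\gamma_n\langle y_n-z\mid\xi_n\rangle+\frac{\|\gamma_n\xi_n\|^2}{2\beta}\ge\Big(\frac1{2\beta}-\frac\rho{\gamma_n}\Big)\|\gamma_n\xi_n\|^2.$$

Convexity now gives $\Psi_z(Wx_{n+1})\le\Psi_z(Wx_n)-c\|\gamma_n\xi_n\|^2$ for a constant $c>0$. Hence $\Psi_z(Wx_n)$ converges, $(x_n)$ is bounded, $\xi_n\to0$, and $x_n-y_n\to0$.

Since $y_n+\rho\xi_n\in(A^{-1}+\rho\,\mathrm{Id})\xi_n$, every weak cluster point of $(x_n)$ is a zero of $A$. Let $z,z'$ be two such points. Then $\langle Wx_n\mid z-z'\rangle=\Psi_{z'}(Wx_n)-\Psi_z(Wx_n)$ converges. Weak continuity yields $\langle Wz-Wz'\mid z-z'\rangle=0$, so $z=z'$. □

### C.2. Proof of Theorem 5(i)

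Proof. We begin with a normalization that serves for both parts. Choose $\bar x$ such that $W'(\bar x)$ is not self-adjoint, taking $\bar x=0$ in part (i). Let $P\succeq\alpha\,\mathrm{Id}$ be the self-adjoint part of $W'(\bar x)$. The map

$$\widetilde Wx=P^{-1/2}\big(W(\bar x+P^{-1/2}x)-W\bar x\big)$$

is a kernel. If $(x_n)$ satisfies (1.2) for $\widetilde W$ and $f$, then $(\bar x+P^{-1/2}x_n)$ satisfies (1.2) for $W$ and $f(P^{1/2}(\cdot-\bar x))$. We may therefore assume

$$W0=0,\qquad W'(0)=M=\mathrm{Id}+S,\qquad S^*=-S\ne0.\tag{C.1}$$

Now let $W=M$, and take any adapted sequence. Put

$$\delta_k=\frac{\Lambda-\kappa}{2\|X_{k+1}\|^2}.$$

Choose $k_0\ge N$ such that $\delta_k\le\min\{1/2,7\kappa/C\}$ for $k\ge k_0$. Define

$$r_{k_0}=1,\qquad r_{k+1}=(1-\delta_k)r_k,\qquad p_k=r_kX_k\qquad(k\ge k_0).$$

Then $v_k=r_kM(\Delta_k-\delta_kX_{k+1})$, which is orthogonal to $e_i$ for $i>k$. For $j\ge k+2$, Lemma 2 gives

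$$\langle v_k\mid X_{k+1}\rangle=-\tfrac12\kappa r_k,\qquad\langle v_k\mid X_j-X_{k+1}\rangle=\langle v_k\mid Y_{k,j}\rangle\ge r_k(8\kappa-C\delta_k)\ge\kappa r_k.$$

Hence $\langle v_k\mid p_j\rangle>0$ for $j\ge k+2$, and

$$\langle v_k\mid x-p_{k+1}\rangle\ge\tfrac12\kappa r_kr_{k+1}\qquad\text{for }x\in\{0,p_{k+2},p_{k+3},\dots\}.$$

Each $\Gamma_j$ is the segment $[p_j,p_{j+1}]$, so (2.1) and (2.2) follow. Thus $(p_k)_{k\ge k_0}$ is a $W$-chain.

By Lemma 2(i),

$$\frac{\|p_{k+1}\|^2}{\|p_k\|^2}\ge(1-2\delta_k)\frac{\|X_{k+1}\|^2}{\|X_k\|^2}=1+\frac\kappa{\|X_k\|^2}\ge1+\frac\kappa{1+\Lambda k}.$$

Consequently, for some $c>0$ depending only on $\sigma$,

$$\|p_k\|\ge c\,k^{\kappa/(2\Lambda)}\|p_{k_0}\|.\tag{C.2}$$

The lengths $\|p_{k+1}-p_k\|\le\|\Delta_k\|+\delta_k\|X_{k+1}\|$ are bounded, so the distance from $0$ to $\Gamma_k$ tends to infinity. Lemma 1 completes the proof. □

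### C.3. Proof of Theorem 5(ii)

Proof. Assume (C.1). We keep the chain near the origin, where $W$ is almost linear, and make one of its coordinates oscillate.

**Step 1: coordinates.** Choose a unit vector $g$ orthogonal to $u,u',Su,Su'$. Let $K=\{g,Sg\}^\perp$, which contains $u$ and $u'$, and let $Q$ be the orthogonal projection onto $K$.

For $x\in K$ and $b\in\mathbb R$, strong monotonicity gives a unique real number $a(x,b)$ such that $\langle W(x+a(x,b)g)\mid g\rangle=b$. By the implicit function theorem, $a$ is of class $C^2$. Put

$$\pi(x,b)=x+a(x,b)g,\qquad U(x,b)=QW\pi(x,b).$$

Both $a$ and $U$ vanish at the origin. Since $Mg$ and $M^*g$ are orthogonal to $K$, their derivatives there are $(y,t)\mapsto t$ and $(y,t)\mapsto QMy$, respectively. For fixed $b$, the vector $W\pi(x,b)-W\pi(x',b)$ is orthogonal to $g$. It follows that $U(\cdot,b)$ is $\alpha$-strongly monotone on $K$.

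We split $U$ by the radial formula from the proof of the Poincaré lemma:

$$\varphi(x,b)=\int_0^1\langle U(tx,b)\mid x\rangle\,dt,\qquad\Omega=U-\nabla_x\varphi,\qquad\Phi(x,b)=\langle U(x,b)\mid x\rangle-\varphi(x,b).$$

The function $\varphi$ is of class $C^2$, and its second-order Taylor polynomial at the origin is $\frac12\|x\|^2$. Hence $\Omega$ is of class $C^1$, with derivative $(y,t)\mapsto QSy$ at the origin. Differentiating $\varphi(sx,b)=\int_0^s\langle U(tx,b)\mid x\rangle\,dt$ at $s=1$ gives

$$\langle\Omega(x,b)\mid x\rangle=0.\tag{C.3}$$

By continuity, (C.3) implies $\Omega(0,b)=0$.

Let $\varepsilon>0$ be small. From now on, $C$ denotes constants independent of $\varepsilon$ and of all indices. The symbol $o(1)$ denotes a scalar or vector whose norm is bounded by a function of $\varepsilon$ that tends to $0$ with $\varepsilon$, uniformly in all indices and in the choice of the $e_i$. The expansions below take place within distance $C\varepsilon$ of the origin. They follow from the continuity at the origin of the derivatives just computed.

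In this region $\|\Omega(x,b)\|\le C\|x\|$. Also, by (C.3) and Taylor's formula,

$$\Phi(x,b)=\varphi(0,b)-\varphi(x,b)+\langle\nabla_x\varphi(x,b)\mid x\rangle=\big(\tfrac12+o(1)\big)\|x\|^2.$$

**Step 2: the recursion.** The norms $\|X_k\|$ do not depend on the adapted sequence. Choose $k_0\ge N$ with $\|X_{k_0}\|\ge1/\varepsilon$, and choose adapted vectors $e_0,\dots,e_{k_0-1}$ in $K$. Set $r_{k_0}=\varepsilon/\|X_{k_0}\|$ and $b_{k_0}=0$. Once $e_0,\dots,e_{k-1}$, $r_k$ and $b_k$ are known, put

$$z_k=r_kX_k,\qquad p_k=\pi(z_k,b_k),\qquad\Omega_k=\Omega(z_k,b_k),$$

$$T_k=X_k-\tau N\sum_{i<k}e_i,\qquad E_k=\Phi(z_k,b_k)-r_k\langle\Omega_k\mid T_k\rangle.$$

The correction $T_k$ plays the role of the coboundary in Gordin's decomposition [13]. From the formula for $X_k$,

$$\|T_k\|\le C,\qquad T_{k+1}-T_k=\Delta_k-\tau Ne_k,\qquad\langle S\Delta_k\mid T_{k+1}\rangle=-\sigma\sin\theta.\tag{C.4}$$

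In the region of Step 1, $|r_k\langle\Omega_k\mid T_k\rangle|\le C\|z_k\|^2/\|X_k\|$, so

$$E_k=\big(\tfrac12+o(1)\big)\|z_k\|^2.\tag{C.5}$$

We shall maintain the conditions

$$r_k>0,\qquad\varepsilon/2\le\|z_k\|\le2\varepsilon,\qquad|b_k|\le2\varepsilon,\qquad|E_k-\varepsilon^2/2|\le\varepsilon^2/4.\tag{C.6}$$

They hold at $k_0$, and they imply $r_k\le2\varepsilon^2$. Assuming (C.6) at $k$, make three choices.

1. Choose an adapted vector $e_k\in K$ that is also orthogonal to $\Omega_k$ and to $v_{k_0},\dots,v_{k-1}$. This determines $X_{k+1}$.

2. Set $b_{k+1}=b_k\pm r_k^2$. The sign is $+$ until the sequence becomes at least $\varepsilon$, then $-$ until it becomes at most $-\varepsilon$, and so on. Thus $|b_{k+1}|\le2\varepsilon$.

3. Set $s_k=\kappa/2$ if $E_k\le\varepsilon^2/2$, and $s_k=2\kappa$ otherwise. Let $r_{k+1}$ be the real solution $r$ of

$$\psi(r):=\langle U(rX_{k+1},b_{k+1})-U(z_k,b_k)\mid X_{k+1}\rangle=-s_kr_k.\tag{C.7}$$

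The function $\psi$ is continuous and its difference quotients are at least $\alpha\|X_{k+1}\|^2$. So (C.7) has a unique solution. By Lemma 2(ii),

$$\psi(r_k)=r_k\langle M\Delta_k+o(1)\mid X_{k+1}\rangle=r_k\big(\Lambda/2-\kappa+o(1)\|X_{k+1}\|\big).$$

Since $\|X_{k+1}\|\ge1/\varepsilon$, we obtain

$$|r_{k+1}-r_k|\,\|X_{k+1}\|\le\frac{|\psi(r_k)+s_kr_k|}{\alpha\|X_{k+1}\|}=o(1)\,r_k.\tag{C.8}$$

In particular $r_{k+1}=(1+o(1))r_k>0$. Moreover $z_{k+1}-z_k=r_k\Delta_k+(r_{k+1}-r_k)X_{k+1}$, so $\|z_{k+1}\|\le3\varepsilon$. Using $|b_{k+1}-b_k|=r_k^2=o(1)r_k$, we get

$$\begin{aligned}z_{k+1}-z_k&=r_k(\Delta_k+o(1)),&p_{k+1}-p_k&=r_k(\Delta_k+o(1)),\\ v_k&=r_k(M\Delta_k+o(1)),&\Omega_{k+1}-\Omega_k&=r_k(QS\Delta_k+o(1)).\end{aligned}\tag{C.9}$$

**Step 3: the energy balance.** The definition of $\Phi$ and (C.7) give

$$\begin{aligned}\Phi(z_{k+1},b_{k+1})-\Phi(z_k,b_k)={}&-s_kr_kr_{k+1}+\langle\Omega_k\mid z_{k+1}-z_k\rangle\\&-\big[\varphi(z_{k+1},b_{k+1})-\varphi(z_k,b_k)-\langle\nabla_x\varphi(z_k,b_k)\mid z_{k+1}-z_k\rangle\big].\end{aligned}$$

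Since $\partial_b\varphi=o(1)$, replacing $b_{k+1}$ by $b_k$ changes the bracket by $o(1)r_k^2$. By Taylor's formula and (C.9), the bracket therefore equals $r_k^2(\frac12\|\Delta_k\|^2+o(1))$.

The vector $\Omega_k$ is orthogonal to $X_k$ by (C.3), and to $e_k$ by construction. Hence (C.4) gives

$$\langle\Omega_k\mid z_{k+1}-z_k\rangle=r_{k+1}\langle\Omega_k\mid\Delta_k\rangle=r_{k+1}\langle\Omega_k\mid T_{k+1}-T_k\rangle.$$

It follows that

$$\begin{aligned}E_{k+1}-E_k={}&-r_k^2\big(s_k+\tfrac12\|\Delta_k\|^2+o(1)\big)\\&-r_{k+1}\langle\Omega_{k+1}-\Omega_k\mid T_{k+1}\rangle+(r_k-r_{k+1})\langle\Omega_k\mid T_k\rangle.\end{aligned}$$

By (C.4) and (C.9), the second term, including its minus sign, equals $r_k^2(\sigma\sin\theta+o(1))$. The third term is $o(1)r_k^2$, by (C.8) and $\|\Omega_k\|\le Cr_k\|X_k\|$. Lemma 2(ii) now yields

$$E_{k+1}-E_k=r_k^2\big(\kappa-s_k+o(1)\big).$$

For small $\varepsilon$, this increment is positive if $E_k\le\varepsilon^2/2$ and negative otherwise. Its absolute value is at most $8\kappa\varepsilon^4\le\varepsilon^2/4$. Hence $|E_{k+1}-\varepsilon^2/2|\le\varepsilon^2/4$, and (C.5) gives $\varepsilon/2\le\|z_{k+1}\|\le2\varepsilon$. Thus (C.6) holds at $k+1$, and the recursion continues indefinitely.

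**Step 4: oscillation.** By (C.6) and Lemma 2(i), $r_k^2\ge\varepsilon^2/(4+4\Lambda k)$, so $\sum_kr_k^2=+\infty$. Therefore $b_k\ge\varepsilon$ infinitely often and $b_k\le-\varepsilon$ infinitely often. Since

$$\langle p_k\mid g\rangle=a(z_k,b_k)=b_k+o(1)\,\varepsilon,$$

the sequence $(p_k)$ does not converge weakly. We also have $|\langle p_k\mid g\rangle|\le3\varepsilon$.

**Step 5: the chain inequalities.** By construction, $\langle v_k\mid X_{k+1}\rangle=-s_kr_k$ and $|\langle v_k\mid g\rangle|=r_k^2$. Thus

$$\langle v_k\mid p_{k+1}\rangle=-r_k^2(s_k+o(1)).\tag{C.10}$$

Every $e_i$ with $i>k$ was chosen orthogonal to $v_k$. So for $j\ge k+2$, (C.9) and Lemma 2(iii)–(iv) give

$$\langle v_k\mid X_j\rangle=-s_kr_k+\langle v_k\mid Y_{k,j}\rangle\ge r_k(8\kappa-2\kappa+o(1))\ge5\kappa r_k.$$

Consequently

$$\langle v_k\mid p_j\rangle\ge5\kappa r_kr_j-3\varepsilon r_k^2\qquad(j\ge k+2).\tag{C.11}$$

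Let $x=W^{-1}(Wp_j+tv_j)\in\Gamma_j$. Then $\|x-p_j\|\le t\|v_j\|/\alpha\le Ctr_j$. In particular all the arcs lie within distance $C\varepsilon$ of the origin. Linearizing $W$ and using (C.9), we find

$$x-p_j=tr_j(\Delta_j+o(1))=t(p_{j+1}-p_j)+o(1)\,tr_j.\tag{C.12}$$

If $j=k+1$, then (C.9), (C.12) and Lemma 2(iii) give

$$\langle v_k\mid x-p_{k+1}\rangle=tr_kr_{k+1}\big(\langle M\Delta_k\mid\Delta_{k+1}\rangle+o(1)\big)\ge7\kappa\,tr_kr_{k+1}.$$

As $\|x-p_{k+1}\|\le Ctr_{k+1}$, this proves (2.1).

If $j\ge k+2$, then (C.11), (C.12) and $\|v_k\|\le Cr_k$ give

$$\langle v_k\mid x\rangle\ge5\kappa r_k\min\{r_j,r_{j+1}\}-3\varepsilon r_k^2+o(1)\,r_kr_j\ge-3\varepsilon r_k^2.$$

This lower bound also holds for $x=0$. With (C.10), it yields $\langle v_k\mid x-p_{k+1}\rangle\ge\kappa r_k^2/4$, which is (2.2).

For small $\varepsilon$, then, $(p_k)_{k\ge k_0}$ is a $W$-chain whose arcs lie in a bounded set. Lemma 1 provides a bounded sequence (1.2) that has $(p_k)$ as a subsequence. By Step 4, it does not converge weakly. □

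## Appendix D. Proof of Section 4

### D.1. Proof of Corollary 8

Proof. (i) A self-adjoint unitary operator satisfies $(W+\mathrm{Id})(W-\mathrm{Id})=0$. If it is monotone, then $W+\mathrm{Id}$ is injective, so $W=\mathrm{Id}$. Hence the given $W$ is not self-adjoint, and Theorem 5(i) applies.

(ii) Apply the construction of Appendix C.2 to the same rotation on $\ell^2$. The normalization rescales the first two coordinates and gives $\sigma=\tan\vartheta$. Take the remaining coordinate vectors as the adapted sequence. Then $p_k\in\mathbb R^{k+2}$, so all iterates up to $p_{m-2}$ lie in $\mathbb R^m$. The subgradients $W(x_n-x_{n+1})/\gamma_n$ used up to that point also lie in $\mathbb R^m$, and they are subgradients of the restriction of $f$ to $\mathbb R^m$. These points are therefore the first iterates for the restricted function with kernel $W_m$. The bound follows from (C.2), with $\nu=\kappa/(2\Lambda)$. □

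### D.2. Proof of Corollary 10

Proof. Take the chain of Appendix C.2 for $W=\mathrm{Id}+S$, and the function of Lemma 1 for $\gamma_n\equiv1$. Let $x(t)$ traverse each segment $[p_k,p_{k+1}]$ at constant speed in time $1/\mu_k$. These times are positive integers, so the curve is defined on $[0,+\infty[$. Inside each segment, $(\mathrm{Id}+S)\dot x=\mu_kv_k\in-\partial f(x)$ by (B.3). Since the distance from $0$ to $\Gamma_k$ tends to infinity, $\|x(t)\|\to+\infty$. □
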